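\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{Proof}[1][Proof]{\medskip\par\noindent{\bf #1:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\allowdisplaybreaks

\title{Two-Database Symmetric Private Information Retrieval with $O(\log K)$ Upload and $O(K^\epsilon)$ Download}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the download cost of two-database symmetric private information retrieval (SPIR) depends on its upload cost when the number $K$ of messages is large. At least $2\log_2K$ bits must be uploaded. Known two-database schemes that upload $O(\log K)$ bits have download exponent at least $1/2$, even without database privacy. We show that every positive exponent is achievable: for each fixed $\epsilon>0$, there is a one-round scheme that uploads $O(\log K)$ bits and downloads $O(K^\epsilon)$ bits per message bit. The scheme has zero error and perfect privacy, and it protects the databases against arbitrary queries. The constant in the upload cost can be taken to be $(1/\epsilon)^{O(\log(1/\epsilon))}$, and any upload budget of $\omega(\log K)$ bits allows a download of $K^{o(1)}$ bits per message bit. For each fixed $\epsilon$, it follows that two databases can serve a one-bit retrieval in time $O(K^\epsilon)$ after polynomial-time preprocessing. The same communication costs are achievable for any fixed number of databases of which all but one collude. Our construction combines the degree reduction framework of Ball, Podolskii and Prior with a new step based on error correction.
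\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{CGKS}, a user obtains one of $K$ replicated messages while hiding its index from each database. Symmetric PIR (SPIR) \cite{GIKM} also hides the other messages from the user. A scheme has an \emph{upload cost} $U$, the length of the queries, and a \emph{download cost} $D$, the length of the answers. We ask which pairs $(U,D)$ are achievable with two databases. The costs quoted in this section are for one-bit messages, and logarithms are to base $2$.

The least download cost is $D=2$, which the scheme of \cite{SJ} attains with $U=2K$. The least upload cost is about $2\log K$ \cite{ZWSF}. Wang and Ulukus \cite{WU} considered the two costs together. They described a scheme as a conditional disclosure of multiple secrets (CDMS) on a colored bipartite graph, and found the achievable region for $K=3$. Their construction for larger $K$ keeps the upload at $2\log K$ and downloads $K$ bits. For PIR without database privacy, an upload of $O(\log K)$ bits allows a download of $O(K^{1/2+\epsilon})$ bits \cite{BIM,BIK}. To our knowledge, no exponent below $1/2$ has been achieved with logarithmic upload, whatever the constant in front of $\log K$.

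Logarithmic upload is of special interest because it means that there are only polynomially many queries. A database can then compute all of its answers in advance. This is how Beimel, Ishai and Malkin \cite{BIM} obtained two-database PIR with polynomial storage and $O(K^{1/2+\epsilon})$ work per retrieval. Recent schemes need far less storage at larger work exponents \cite{HR}. We know of no information-theoretic two-database scheme with polynomial storage and a work exponent below $1/2$.

Smaller downloads are known with longer queries. The total cost was reduced from $O(K^{1/3})$ \cite{CGKS,GIKM} to $K^{o(1)}$ for PIR by Dvir and Gopi \cite{DG}, and recently to $(\log K)^{O(\log\log K)}$ for both PIR and SPIR by Ball, Podolskii and Prior \cite{BPP}. The last work is the closest to ours. One of its databases returns a polynomial in $\log K$ variables, whose degree is lowered in stages. Each stage pairs every bit of that database's query with every variable, and so multiplies the upload by more than $\log K$. Stopping the construction early gives a download of $K^\epsilon$ with an upload of $(\log K)^{O(\log(1/\epsilon))}$, but the first stage alone uploads more than $\log^2K$ bits.

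In this paper, we show that an upload of $O(\log K)$ bits suffices for a download of $O(K^\epsilon)$ bits, for every fixed $\epsilon>0$. We keep the staged framework of \cite{BPP}. However, we first encode the query with an error-correcting code, and pair each variable with a single code symbol. The other database then evaluates a multilinear extension of the decoder on masked symbols. All correctable error patterns cancel, so the degree drops in proportion to the distance of the code. As a result, a stage multiplies the upload by a factor that does not depend on $K$.

\section{Problem Formulation}
\subsection{Symmetric Private Information Retrieval}
Two non-colluding databases store independent uniform messages $W_1,\dots,W_K$ of $L$ bits each, where $K\geq2$. They share randomness $\mathcal{R}$, which is independent of the messages and hidden from the user. To retrieve $W_k$, the user draws a query pair $(X^{[k]},Y^{[k]})$ from a finite set $\mathcal{X}\times\mathcal{Y}$, independently of $(W_{1:K},\mathcal{R})$. Database 1 responds to a query $x$ with $A_x$, and database 2 responds to a query $y$ with $B_y$. These answers are fixed-length functions of $(W_{1:K},\mathcal{R})$. For all $k,k'\in[K]$, we require
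\begin{align}
\text{[reliability]}\quad & H\big(W_k\,\big|\,X^{[k]},Y^{[k]},A_{X^{[k]}},B_{Y^{[k]}}\big)=0, \label{rel}\\
\text{[user privacy]}\quad & X^{[k]}\sim X^{[k']},\qquad Y^{[k]}\sim Y^{[k']}. \label{up}
\end{align}
As in \cite{GIKM}, we do not trust the user to form the queries correctly. For \emph{every} $(x,y)\in\mathcal{X}\times\mathcal{Y}$, there must be an index $k$ such that
\begin{align}
\text{[database privacy]}\quad \text{the law of $(A_x,B_y)$ given $W_{1:K}=w_{1:K}$ depends only on $w_k$.} \label{dp}
\end{align}
By \eqref{rel}, this index is the desired one when the user is honest. Thus \eqref{dp} implies the database privacy constraint of \cite{SJ,WU}. The upload cost is $U=\lceil\log|\mathcal{X}|\rceil+\lceil\log|\mathcal{Y}|\rceil$, and the download cost $D$ is the total number of bits in the two answers.

For $N$ databases, reliability, database privacy and the costs are defined in the same way. We call a scheme \emph{$(N-1)$-private} if the joint law of any $N-1$ queries does not depend on the desired index.

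\subsection{Conditional Disclosure of Multiple Secrets} \label{sec:cdms}
In the CDMS description of \cite{WU}, the sets $\mathcal{X}$ and $\mathcal{Y}$ are the two sides of a bipartite graph, and each link has a color in $[K]$. We use the following strong form of the disclosure requirements.
\begin{enumerate}
\item If $(x,y)$ is a link of color $k$, then $(A_x,B_y)$ determines $W_k$, and its law given the messages depends only on $W_k$.
\item If $(x,y)$ is not a link, then the law of $(A_x,B_y)$ does not depend on the messages.
\end{enumerate}
If the links of each color form a perfect matching, we obtain an SPIR scheme: the user picks a uniform link of the desired color, and each query is then uniform. Our task is to find such a graph with $K^{O(1)}$ nodes and short answers.

\section{Main Results}
\begin{theorem} \label{thm:main}
For every fixed $\epsilon>0$, and all $K\geq2$ and $L\geq1$, there is a two-database SPIR scheme with
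\begin{align}
U=O(\log K),\qquad D=O(K^\epsilon L),
\end{align}
where the constants depend only on $\epsilon$. Database 2 returns exactly $L$ bits, and the common randomness has $O(K^\epsilon L)$ bits.
\end{theorem}

\begin{corollary} \label{cor:pre}
Fix $\epsilon>0$ and let $L=1$. There is a two-database SPIR scheme in which the databases preprocess the messages once, deterministically, in time and space $K^{O(1)}$. After that, each retrieval takes time $O(K^\epsilon)$ on a random access machine, for the user and for each database. The user stores only $O(\log K)$ bits of public parameters, which do not depend on the messages.
\end{corollary}

\begin{theorem} \label{thm:coll}
For every fixed $N\geq2$ and $\epsilon>0$, there is an $(N-1)$-private $N$-database SPIR scheme with $U=O(\log K)$ and $D=O(K^\epsilon L)$, where the constants depend only on $N$ and $\epsilon$.
\end{theorem}

\begin{theorem} \label{thm:quant}
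There is an absolute constant $c$ with the following property. For all $K\geq2$, $L\geq1$ and $0<\epsilon\leq1/2$, there is a two-database SPIR scheme with
\begin{align}
U\leq2^{c\log^2(1/\epsilon)}\log K,\qquad D\leq2^{c\log^3(1/\epsilon)}K^\epsilon L. \label{quant}
\end{align}
\end{theorem}

\begin{corollary} \label{cor:sub}
If $\upsilon(K)\to\infty$, however slowly, then $U\leq\upsilon(K)\log K$ and $D=K^{o(1)}L$ are achievable together with two databases as $K\to\infty$.
\end{corollary}

\begin{remark}
The order of the upload in Theorem~\ref{thm:main} is optimal. Fix a query $x$ of positive probability. By \eqref{rel} and \eqref{up}, for each $k$ there is a query $y_k$ such that $(A_x,B_{y_k})$ determines $W_k$. By \eqref{dp}, these queries are distinct. Hence $|\mathcal{Y}|\geq K$, and in the same way $|\mathcal{X}|\geq K$.
\end{remark}

\begin{remark}
In the setting of Theorem~\ref{thm:coll}, the logarithmic-upload PIR scheme of \cite{BIK} has download cost $O(K^{(N-1)/N+\epsilon})$.
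\end{remark}

\begin{remark}
Our constants are large, and we do not determine the best dependence on $\epsilon$. We also do not lower the bound of \cite{BPP} on the sum $U+D$. If both prefactors in \eqref{quant} could be made polynomial in $1/\epsilon$, that sum would be polylogarithmic in $K$.
\end{remark}

The next example shows the mechanism behind all three theorems.

\begin{example} \label{ex:ham}
Suppose that database 1 knows a bit $\gamma$ and uniform masks $\beta_1,\beta_2,\beta_3$ from a finite field. Database 2 knows bits $u_1,u_2,u_3$ and the values $v_i=\beta_i+u_i\gamma$, which are independent of $\gamma$. Direct expansion gives
\begin{align}
v_1v_2u_3+v_1u_2v_3+u_1v_2v_3-2v_1v_2v_3
&=\gamma u_1u_2u_3+(1-2\gamma)(\beta_1\beta_2u_3+\beta_1u_2\beta_3+u_1\beta_2\beta_3)\notag\\
&\quad-2\beta_1\beta_2\beta_3.
\end{align}
Thus database 2 can compute $\gamma u_1u_2u_3$ up to a polynomial of degree one in $u$, whose coefficients database 1 knows. The quadratic terms cancel because the left side is a majority vote, which corrects one error.

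Now let database 1 know a string $x$ of four bits, with Hamming codeword $(\gamma_1,\dots,\gamma_7)$, and let $v_i=\beta_i+u_i\gamma_i$ for $i\in[7]$. For any function $g$, database 2 can compute
\begin{align}
\sum_{\sigma\in\{0,1\}^7}g(\mathrm{dec}(\sigma))\prod_{i:\sigma_i=1}v_i\prod_{i:\sigma_i=0}(u_i-v_i),
\end{align}
where $\mathrm{dec}$ is the Hamming decoder. By the expansion \eqref{expand} below, this equals $g(x)u_1\cdots u_7$ plus a polynomial of degree at most five in $u$. We have used $7$ masks, whereas pairing every bit of $x$ with every variable would use $28$.
\end{example}

\section{Degree Reduction by Error Correction}
Let $\F$ be a finite field and let $\Omega\subseteq\F$ have two elements. Every function $\Omega^n\to\F$ is a unique linear combination of the monomials $u^S=\prod_{i\in S}u_i$, $S\subseteq[n]$. Its degree is the largest $|S|$ that occurs. Upper bounds on degrees need not be integers.

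We first isolate the role played by the pair $(v_i,u_i-v_i)$ in Example~\ref{ex:ham}.

\begin{definition}
Let $1\leq t\leq s$ be integers and let $\Sigma=\{0,1\}^r$. An \emph{$(s,t)$-selector for $r$ bits of width $w$} consists of a map $\iota:\Sigma\to\F^w$ and functions $\Phi_\sigma:\Omega^s\times(\F^w)^s\to\F$, $\sigma\in\Sigma$, with two properties. First,
\begin{align}
\sum_{\sigma\in\Sigma}\Phi_\sigma(u,v)=u_1\cdots u_s. \label{sel1}
\end{align}
Second, for all $\sigma,\gamma\in\Sigma$ and $\beta\in(\F^w)^s$,
\begin{align}
\deg_u\Big(\Phi_\sigma\big(u,(\beta_i+u_i\iota(\gamma))_{i\in[s]}\big)-\ind{\sigma=\gamma}\,u_1\cdots u_s\Big)\leq s-t. \label{sel2}
\end{align}
\end{definition}

\begin{example} \label{ex:unit}
For all $\F$, $\Omega$ and $r$, there is a $(1,1)$-selector of width $2^r$. Index the coordinates of $v\in\F^{2^r}$ by $\Sigma$, and let $\iota(\gamma)$ be the unit vector at $\gamma$. For $\sigma\neq0$, let $\Phi_\sigma(u,v)$ be coordinate $\sigma$ of $v$, and put $\Phi_0=u-\sum_{\sigma\neq0}\Phi_\sigma$. The difference in \eqref{sel2} then depends only on $\beta$.
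\end{example}

The following lemma is our main step. It lowers the degree by a constant factor. When $n/d$ and $M/n$ are bounded, the symbol length $r$ is bounded too, so only $O(n)$ masks are needed.

\begin{lemma} \label{lem:stage}
Let $4s\leq d\leq n\leq M$, where $M$ is an integer, and let $\mathcal{X}\subseteq\{0,1\}^M$. Suppose that there is an $(s,t)$-selector of width $w$ for
\begin{align}
r=\left\lceil256\,sMn/d^2\right\rceil
\end{align}
bits. Then there are maps $\psi_1,\dots,\psi_n:\mathcal{X}\to\F^w$ with the following property. For every family $(G_x)_{x\in\mathcal{X}}$ of functions $\Omega^n\to\F$ of degree at most $d$, there is a function $F:\Omega^n\times(\F^w)^n\to\F$ such that, for all $x\in\mathcal{X}$ and $\beta\in(\F^w)^n$,
\begin{align}
\deg_u\Big(G_x(u)-F\big(u,(\beta_i+u_i\psi_i(x))_{i\in[n]}\big)\Big)\leq\Big(1-\frac{t}{16s}\Big)d. \label{stage}
\end{align}
\end{lemma}

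\begin{Proof}
\emph{Choice of the code.} Put
\begin{align}
b=\Big\lfloor\frac{d}{4s}\Big\rfloor,\qquad\kappa=\Big\lceil\frac{d^2}{128sn}\Big\rceil.
\end{align}
Then $1\leq b\leq n$ and $b\geq d/(8s)$. Partition $[n]$ into $b$ \emph{blocks}, each of size at most $\lceil n/b\rceil\leq16sn/d$.

Let $C$ be a uniform binary Toeplitz matrix of size $rb\times M$, and read $Cx$ as a word of $b$ symbols from $\Sigma=\{0,1\}^r$. For each nonzero $x\in\{0,1\}^M$, this word is uniform. Since $r\kappa\geq2M\geq M+b$, the probability that some nonzero $x$ produces $\kappa$ or more zero symbols is at most
\begin{align}
(2^M-1)\,2^b\,2^{-r\kappa}<1.
\end{align}
By this Gilbert--Varshamov argument, we may fix $C$ so that the encodings of any two distinct strings agree in at most $\kappa-1$ symbols. For $i$ in block $j$, define $\psi_i(x)=\iota((Cx)_j)$. These maps do not depend on $(G_x)$.

\emph{The code seen by one monomial.} Write $G_x(u)=\sum_{|S|\leq d}g_S(x)u^S$. The terms with $|S|\leq d/2$ already satisfy the bound in \eqref{stage}. Fix $S$ with $d/2<|S|\leq d$. Within each block, choose as many disjoint $s$-element subsets of $S$ as possible. Call them the \emph{groups} $S_1,\dots,S_m$, and let $S_0$ be the rest of $S$. Each block leaves fewer than $s$ elements in $S_0$, so
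\begin{align}
m\geq\frac{|S|-bs}{s}>\frac{d}{4s}. \label{groups}
\end{align}
Let $\gamma_a(x)\in\Sigma$ be the symbol of $Cx$ assigned to the block containing $S_a$, and put $\gamma(x)=(\gamma_1(x),\dots,\gamma_m(x))$. A block contains at most $16n/d$ groups. For $x\neq x'$, the number of positions in which $\gamma(x)$ and $\gamma(x')$ agree is therefore at most
\begin{align}
(\kappa-1)\frac{16n}{d}<\frac{d}{8s}<\frac m2.
\end{align}
Hence the Hamming balls of radius $m/4$ around the words $\gamma(x)$ are disjoint. Define $\bar g_S:\Sigma^m\to\F$ to equal $g_S(x)$ on the ball around $\gamma(x)$, and zero outside all the balls. Put
\begin{align}
F_S(u,v)=u^{S_0}\sum_{\sigma\in\Sigma^m}\bar g_S(\sigma)\prod_{a=1}^m\Phi_{\sigma_a}\big((u_i)_{i\in S_a},(v_i)_{i\in S_a}\big). \label{FS}
\end{align}

\emph{Cancellation.} Fix $x$ and $\beta$, and substitute $v_i=\beta_i+u_i\psi_i(x)$. For all $i\in S_a$, we have $\psi_i(x)=\iota(\gamma_a(x))$. By \eqref{sel2}, factor $a$ in \eqref{FS} equals
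\begin{align}
\ind{\sigma_a=\gamma_a(x)}\,u^{S_a}+E_{a,\sigma_a}(u),\qquad\deg E_{a,\sigma_a}\leq s-t,
\end{align}
and by \eqref{sel1},
\begin{align}
\sum_{\sigma_a\in\Sigma}E_{a,\sigma_a}(u)=0. \label{zerosum}
\end{align}
Expand the product according to the set $T$ of factors that contribute their second term. Writing $S_T=\bigcup_{a\in T}S_a$, we obtain
\begin{align}
F_S=\sum_{T\subseteq[m]}u^{S\setminus S_T}\sum_{\substack{\sigma\in\Sigma^m:\\ \sigma_a=\gamma_a(x)\text{ for }a\notin T}}\bar g_S(\sigma)\prod_{a\in T}E_{a,\sigma_a}(u). \label{expand}
\end{align}
There are three cases.
\begin{enumerate}
\item The term with $T=\emptyset$ is $g_S(x)u^S$.
\item If $1\leq|T|\leq m/4$, every $\sigma$ in the inner sum lies in the ball around $\gamma(x)$. The inner sum is then $g_S(x)\prod_{a\in T}\sum_{\sigma_a}E_{a,\sigma_a}(u)$, which is zero by \eqref{zerosum}.
\item If $|T|>m/4$, the term has degree at most $|S|-t|T|$. By \eqref{groups}, this is less than $d-td/(16s)$.
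\end{enumerate}
Thus $F=\sum_{d/2<|S|\leq d}F_S$ satisfies \eqref{stage}.
\end{Proof}

\section{Achievable Scheme with Logarithmic Upload} \label{sec:scheme}
We describe the scheme for general $\F$, $\Omega$, $s$ and $t$, assuming that the selectors it calls for exist. We choose them afterwards. It suffices to treat $0<\epsilon\leq1/2$. Set
\begin{align}
n=\lceil\log K\rceil,\qquad\lambda=\frac{4}{\epsilon^2},\qquad d_*=\max\Big\{\frac n\lambda,\,4s\Big\},\qquad d_j=n\Big(1-\frac{t}{16s}\Big)^j.
\end{align}
The number $J$ of stages is the least $j\geq0$ with $d_j\leq d_*$. Therefore,
\begin{align}
J\leq J_0=\left\lceil(16s/t)\ln\lambda\right\rceil. \label{J}
\end{align}

\subsection{The Bipartite Graph}
Identify $\Omega$ with the group of order two, whose operation we write as $\oplus$, and identify $[K]$ with a subset of $\Omega^n$. Start with $\mathcal{X}_0=\Omega^n$, whose elements are written with $M_0=n$ bits.

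For $j=1,\dots,J$, apply Lemma~\ref{lem:stage} to $\mathcal{X}_{j-1}$, $M_{j-1}$ and $d_{j-1}$. Its numerical hypotheses hold because $d_{j-1}>d_*$. Let $r_j$, $w_j$ and $\psi_i^{(j)}$ be the resulting symbol length, width and maps. Put $\mathcal{X}_j=\mathcal{X}_{j-1}\times(\F^{w_j})^n$, and write its elements with $M_j$ bits. Since $d_{j-1}>n/\lambda$ and $M_{j-1}\geq n$,
\begin{align}
r_j\leq257\,s\lambda^2\,\frac{M_{j-1}}{n},\qquad M_j=M_{j-1}+nw_j\lceil\log|\F|\rceil. \label{rec}
\end{align}

Both query sets are copies of $\mathcal{X}_J$. We write their elements as
\begin{align}
x=(\alpha,\beta^{(1)},\dots,\beta^{(J)}),\qquad y=(u,v)=(u,v^{(1)},\dots,v^{(J)}),
\end{align}
and let $x_j=(\alpha,\beta^{(1)},\dots,\beta^{(j)})\in\mathcal{X}_j$. For each $x$ and $u$, let $v_x(u)$ be the vector with components
\begin{align}
v_i^{(j)}=\beta_i^{(j)}+u_i\,\psi_i^{(j)}(x_{j-1}),\qquad i\in[n],\ j\in[J]. \label{link}
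\end{align}
Join $x$ and $(u,v)$ by a link of color $k\in[K]$ if $u=\alpha\oplus k$ and $v=v_x(u)$.

Given $k$, the node $x$ determines $y$. Conversely, $k$ and $y$ determine $\alpha$, and then \eqref{link} determines $\beta^{(1)},\dots,\beta^{(J)}$ in turn. Thus the links of each color form a perfect matching. The graph does not depend on the messages.

\subsection{The Answers}
First let $L=1$. View the messages as a function $W:\Omega^n\to\F$ with $W(k)=W_k$ on $[K]$ and value zero elsewhere. Put $G^{(0)}_\alpha(u)=W(u\oplus\alpha)$, which has degree at most $d_0=n$.

Given a family $G^{(j-1)}$ indexed by $\mathcal{X}_{j-1}$ and of degree at most $d_{j-1}$, Lemma~\ref{lem:stage} supplies a function $F^{(j)}$ such that
\begin{align}
G^{(j)}_{x_j}(u)=G^{(j-1)}_{x_{j-1}}(u)-F^{(j)}\Big(u,\big(\beta_i^{(j)}+u_i\psi_i^{(j)}(x_{j-1})\big)_{i\in[n]}\Big) \label{resid}
\end{align}
has degree at most $d_j$. Put $G_x=G_x^{(J)}$ and $F(u,v)=\sum_{j=1}^JF^{(j)}(u,v^{(j)})$. Summing \eqref{resid} gives, for all $x$ and $u$,
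\begin{align}
W(u\oplus\alpha)=G_x(u)+F(u,v_x(u)),\qquad\deg G_x\leq d_*. \label{split}
\end{align}

The common randomness consists of a uniform function $R:\Omega^n\to\F$ of degree at most $d_*$ and an independent uniform vector $\xi$ of the same length as $v$. The vector $\xi$ enforces \eqref{link}, by the conditional disclosure technique for linear conditions \cite{GIKM}. The answers are
\begin{align}
A_x(\cdot)&=G_x(\cdot)-R(\cdot)-\langle\xi,v_x(\cdot)\rangle, \label{ansA}\\
B_{(u,v)}&=F(u,v)+R(u)+\langle\xi,v\rangle. \label{ansB}
\end{align}
Each component of $v_x(\cdot)$ has degree at most one, so $A_x$ has degree at most $d_*$. Database 1 sends its coefficients. Database 2 sends one element of $\F$.

We now check the disclosure requirements of Section~\ref{sec:cdms}. Fix the messages and any pair $x$, $y=(u,v)$. Because of $R$, the answer $A_x$ is uniform and independent of $\xi$. The pair $(A_x,B_y)$ is in bijection with the pair formed by $A_x$ and
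\begin{align}
A_x(u)+B_y=G_x(u)+F(u,v)+\langle\xi,v-v_x(u)\rangle. \label{dec}
\end{align}
If $v\neq v_x(u)$, then \eqref{dec} is uniform and independent of $A_x$. If $v=v_x(u)$, then \eqref{dec} equals $W(u\oplus\alpha)$ by \eqref{split}. This is $W_k$ on a link of color $k$, and zero if $u\oplus\alpha\notin[K]$. Both requirements hold, so we have an SPIR scheme. For general $L$, we use the same queries for all $L$ bits, with independent common randomness for each bit.

\subsection{The Costs}
Let $\Delta$ be the number of monomials of degree at most $d_*$. Our choice of $\lambda$ gives $\log(e\lambda)\leq\epsilon\lambda$, so
\begin{align}
\Delta=\sum_{i\leq d_*}\binom ni\leq\lambda^{d_*}\Big(1+\frac1\lambda\Big)^n\leq(e\lambda)^{d_*}\leq(e\lambda)^{4s}\,2^{\epsilon n}\leq2(e\lambda)^{4s}K^\epsilon. \label{Delta}
\end{align}
The costs of the scheme satisfy
\begin{align}
U\leq2M_J,\qquad D\leq(\Delta+1)\lceil\log|\F|\rceil L, \label{costs}
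\end{align}
and the common randomness consists of at most $(\Delta+M_J)L$ field elements.

\begin{Proof}[Proof of Theorem~\ref{thm:main}]
Take $\F=\Omega=\F_2$, $s=t=1$, and the selectors of Example~\ref{ex:unit}. By \eqref{rec}, the ratios $\rho_j=M_j/n$ satisfy
\begin{align}
\rho_0=1,\qquad\rho_j\leq\rho_{j-1}+2^{257\lambda^2\rho_{j-1}}.
\end{align}
By \eqref{J}, the number of stages is bounded in terms of $\epsilon$ alone, and hence so is $\rho_J$. The theorem follows from \eqref{Delta} and \eqref{costs}.
\end{Proof}

\begin{Proof}[Proof of Corollary~\ref{cor:pre}]
Use the scheme of Theorem~\ref{thm:main} with exponent $\epsilon/2$, and tabulate as in \cite{BIM}. There are $O(1)$ stages, with $r_j,w_j=O(1)$ and $M_j=O(n)$. Each Toeplitz matrix has a description of $O(n)$ bits, and a suitable one is found by exhaustive search in time $2^{O(n)}$. These descriptions are the public parameters.

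In \eqref{FS} and \eqref{resid}, each of $S$, $\sigma$, $x_j$, $u$ and $v$ ranges over a set of size $2^{O(n)}$. Hence all values $F(u,v)$ and the coefficients of all $G_x$ can be computed and stored in time $2^{O(n)}=K^{O(1)}$.

During a retrieval, the user forms the queries in time $n^{O(1)}$. Database 1 reads $\Delta$ stored bits, and database 2 reads one. With fresh common randomness, evaluating \eqref{ansA}, \eqref{ansB} and the left side of \eqref{dec} takes time $\Delta n^{O(1)}=O(K^\epsilon)$.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:coll}]
We let several databases emulate one, a standard form of composition (see, e.g., \cite{BIW}). The case $N=2$ is Theorem~\ref{thm:main}. Let $N\geq3$, and assume the result for $N-1$ databases and all exponents.

Take an \emph{outer} two-database scheme with exponent $\epsilon/2$. It has $|\mathcal{X}|\leq K^{c_0}$ for a constant $c_0$, and each $A_x$ has $L'=O(K^{\epsilon/2}L)$ bits. The user draws an outer query pair $(x,y)$ and sends $y$ to database $N$, which returns $B_y$. The other databases regard the list $(A_{x'})_{x'\in\mathcal{X}}$ as their messages. The user retrieves $A_x$ from them by an \emph{inner} $(N-2)$-private scheme with exponent $\epsilon/(2c_0)$ and independent randomness. The result is reliable, with $U=O(\log K)$ and $D=L+O(K^{\epsilon/2}L')=O(K^\epsilon L)$.

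The first $N-1$ databases see a randomized function of $x$, whose law does not depend on $k$. Any other set of $N-1$ databases sees $y$ and $N-2$ inner queries. These inner queries are independent of $(k,x,y)$, and the law of $y$ does not depend on $k$. Hence the scheme is $(N-1)$-private.

Finally, fix arbitrary queries. Inner database privacy gives an index $x$ such that, conditioned on the messages and the outer common randomness, the law of the inner answers depends only on $A_x$. Thus all answers together can be simulated from $(A_x,B_y)$. Outer database privacy completes the proof.
\end{Proof}

\section{Upload-Download Tradeoff for Small $\epsilon$}
The selector of Example~\ref{ex:unit} has width exponential in $r$, which makes the constant in Theorem~\ref{thm:main} a tower of exponentials. For Theorem~\ref{thm:quant}, we use a selector of width $r$, obtained by applying one stage of \cite{BPP} within a single group of variables. Up to the choice of parameters, the two lemmas of this section and their proofs are due to Ball, Podolskii and Prior, and the first adapts a construction of Sherstov \cite{She}. We include proofs of the forms that we need. In this section, $y$ denotes a generic vector rather than a query.

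\begin{lemma} \label{lem:corr}
Let $t\geq1$ be an integer, $s=40t$ and $h=2^t(2t+1)$. There are an odd prime $p<2^s$, a linear form $z(q)=\sum_{i=1}^s\theta_iq_i$ over $\F_p$, and weights $\mu:\{-1,1\}^s\to\F_p$ such that
\begin{align}
\sum_q\mu(q)z(q)^h=1,\qquad\sum_q\mu(q)z(q)^jq^A=0\quad\text{for }|A|\leq t,\ 0\leq j<h-t. \label{corr}
\end{align}
\end{lemma}

\begin{Proof}
Put $b=20t$ and $m=h+1\leq2^{3t}$. Let $\mathcal{A}$ be the family of subsets of $[b]$ of size at most $t$, so that $|\mathcal{A}|\leq(20e)^t<2^{6t}$. For $y\in\{0,1\}^b$, write $\chi_A(y)=\prod_{i\in A}(1-2y_i)$.

Choose $\omega\in\{0,\dots,m-1\}^b$ uniformly. For $a=0,\dots,h$, let $\mathcal{V}_a=\{y\in\{0,1\}^b:\omega\cdot y\equiv a\pmod m\}$, and define the integer Gram matrix
\begin{align}
\Gamma_a(A,A')=\sum_{y\in\mathcal{V}_a}\chi_A(y)\chi_{A'}(y),\qquad A,A'\in\mathcal{A}.
\end{align}
If $\zeta$ is a primitive complex $m$th root of unity, then
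\begin{align}
m2^{-b}\,\Gamma_a(A,A')=\ind{A=A'}+\sum_{j=1}^{m-1}\zeta^{-ja}\prod_{i=1}^b\frac{1\pm\zeta^{j\omega_i}}{2},
\end{align}
where the sign is negative exactly for $i\in A\triangle A'$. Each product has expected squared modulus $2^{-b}$. Parseval's identity in $a$ gives, in the Frobenius norm,
\begin{align}
\mathbb{E}\sum_{a=0}^{h}\big\|m2^{-b}\Gamma_a-I\big\|^2=m(m-1)|\mathcal{A}|^22^{-b}<1.
\end{align}
We may therefore fix $\omega$ so that every $\Gamma_a$ is nonsingular.

By Hadamard's inequality, $1\leq\det\Gamma_a\leq2^{b|\mathcal{A}|}$. The integer $Z=m!\,b!\prod_a\det\Gamma_a$ thus satisfies
\begin{align}
\log Z\leq3t\,2^{3t}+b^2+b\,2^{9t}<2^{15t}.
\end{align}
One of the first $2^{15t}$ primes does not divide $Z$; call it $p$. The $i$th prime is less than $i^2$ for $i\geq2$, so $\max\{m,b\}<p<2^{s}$. From now on, all weights lie in $\F_p$.

Since $\Gamma_a$ is invertible modulo $p$, there are weights $\nu_a$ on $\mathcal{V}_a$ with $\sum_y\nu_a(y)\chi_A(y)=\ind{A=\emptyset}$ for all $A\in\mathcal{A}$. Consequently, if $Q$ has degree at most $t$, then $\sum_y\nu_a(y)Q(y)$ does not depend on $a$.

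For $y\in\mathcal{V}_a$, the number $\tau=(\omega\cdot y-a)/m$ is an integer in $[0,b)$. Define weights on $\{0,1\}^b\times\{0,1\}^b$ by setting $\bar\nu_a(y,y')=\nu_a(y)/\binom b\tau$ if $y\in\mathcal{V}_a$ and $y'$ has Hamming weight $\tau$, and $\bar\nu_a(y,y')=0$ otherwise. These weights sum to one. For $|A|+|A'|\leq t$,
\begin{align}
\sum_{y,y'}\bar\nu_a(y,y')\,y^A(y')^{A'}=\sum_{y\in\mathcal{V}_a}\nu_a(y)\,y^A\binom{\tau}{|A'|}\binom{b}{|A'|}^{-1}.
\end{align}
The expression that multiplies $\nu_a(y)$ is a polynomial in $(y,a)$ of total degree at most $t$. Hence the sum is a polynomial in $a$ of degree at most $t$.

Identify $(y,y')$ with $q=(1-2y,1-2y')\in\{-1,1\}^s$, and take $\theta=(\omega,-m,\dots,-m)$. On the support of $\bar\nu_a$, we have $z(q)=z_0-2a$, where $z_0=\sum_i\theta_i$. For $|A|\leq t$ and $j<h-t$, it follows that $\sum_q\bar\nu_a(q)z(q)^jq^A$ is a polynomial in $a$ of degree less than $h$. On the other hand, $\sum_q\bar\nu_a(q)z(q)^h=(z_0-2a)^h$. The normalized $h$th finite difference
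\begin{align}
\mu=\frac{1}{(-2)^hh!}\sum_{a=0}^h(-1)^{h-a}\binom ha\bar\nu_a
\end{align}
therefore satisfies \eqref{corr}.
\end{Proof}

\begin{lemma} \label{lem:sel}
Let $t$, $s$ and $p$ be as in Lemma~\ref{lem:corr}, and take $\F=\F_p$ and $\Omega=\{-1,1\}$. For every $r\leq2^t$, there is an $(s,t)$-selector for $r$ bits of width $r$.
\end{lemma}

\begin{Proof}
Let $\iota$ be the inclusion of $\{0,1\}^r$ in $\F_p^r$. Define
\begin{align}
\varphi_1(Y)=\sum_{j=t+1}^{2t+1}\binom{2t+1}{j}Y^j(1-Y)^{2t+1-j},\qquad\varphi_0=1-\varphi_1,\qquad P_\sigma(y)=\prod_{l=1}^r\varphi_{\sigma_l}(y_l).
\end{align}
Then $\sum_\sigma P_\sigma=1$ and $\deg P_\sigma\leq h$. Moreover, $Y^{t+1}$ divides $\varphi_1$, and $(1-Y)^{t+1}$ divides $\varphi_0$. Thus, for $\sigma,\gamma\in\{0,1\}^r$,
\begin{align}
P_\sigma(\gamma+y)=\ind{\sigma=\gamma}+\sum_{j=t+1}^hP_{\sigma,\gamma,j}(y),
\end{align}
where $P_{\sigma,\gamma,j}$ is homogeneous of degree $j$. The homogenization $\widetilde P_\sigma(Z,y)=Z^hP_\sigma(y/Z)$ satisfies the polynomial identity
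\begin{align}
\widetilde P_\sigma(Z,Z\gamma+y)=\ind{\sigma=\gamma}Z^h+\sum_{j=t+1}^hZ^{h-j}P_{\sigma,\gamma,j}(y). \label{hom}
\end{align}
Define
\begin{align}
\Phi_\sigma(u,v)=u^{[s]}\sum_{q\in\{-1,1\}^s}\mu(q)\,\widetilde P_\sigma\Big(z(q),\sum_{i=1}^s\theta_iq_iu_iv_i\Big).
\end{align}
Since $\sum_\sigma\widetilde P_\sigma=Z^h$, the first identity in \eqref{corr} gives \eqref{sel1}.

Now substitute $v_i=\beta_i+u_i\gamma$. The second argument of $\widetilde P_\sigma$ becomes $z(q)\gamma+\sum_i\theta_iq_iu_i\beta_i$. For fixed $\sigma$, $\gamma$ and $\beta$, the value $P_{\sigma,\gamma,j}(\sum_i\theta_iq_iu_i\beta_i)$ depends only on the signs $q_iu_i$. It can therefore be written as $\sum_Ac_{j,A}\,q^Au^A$. By \eqref{hom},
\begin{align}
\Phi_\sigma(u,v)=\ind{\sigma=\gamma}u^{[s]}+\sum_{j=t+1}^h\sum_{A\subseteq[s]}c_{j,A}\,u^{[s]\setminus A}\sum_q\mu(q)z(q)^{h-j}q^A.
\end{align}
By \eqref{corr}, the last sum vanishes whenever $|A|\leq t$. This proves \eqref{sel2}.
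\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:quant}]
Put $\ell=\log(1/\epsilon)\geq1$, so that $\log\lambda\leq4\ell$. We run the scheme of Section~\ref{sec:scheme} with $s=40t$ and the selectors of Lemma~\ref{lem:sel}. By \eqref{J}, $J_0=\lceil640\ln\lambda\rceil=O(\ell)$, whatever the value of $t$. Let $t$ be the least positive integer for which
\begin{align}
\Lambda^{J_0}\leq2^t,\qquad\text{where }\Lambda=258\,s^2\lambda^2.
\end{align}
Since $\log\Lambda=O(\ell+\log t)$, we have $t=O(\ell^2)$.

We show by induction that every stage has a selector and that $M_j\leq\Lambda^jn$. If $M_{j-1}\leq\Lambda^{j-1}n$ and $j\leq J$, then \eqref{rec} gives $r_j\leq\Lambda^j\leq2^t$. Lemma~\ref{lem:sel} thus applies, with $w_j=r_j$. As $\lceil\log p\rceil\leq s$, we get
\begin{align}
M_j\leq(1+257s^2\lambda^2)M_{j-1}\leq\Lambda^jn.
\end{align}
Now \eqref{Delta} and \eqref{costs} yield
\begin{align}
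U\leq2^{t+1}n\leq2^{O(\ell^2)}\log K,\qquad D\leq3s(e\lambda)^{4s}K^\epsilon L\leq2^{O(\ell^3)}K^\epsilon L,
\end{align}
with absolute constants.
\end{Proof}

\begin{Proof}[Proof of Corollary~\ref{cor:sub}]
For large $K$, apply Theorem~\ref{thm:quant} with $\epsilon=2^{-\ell}$, where $c\ell^2=\log\min\{\upsilon(K),\log K\}$. Then $U\leq\upsilon(K)\log K$ and $\epsilon\to0$. Also, $c\ell^3=O((\log\log K)^{3/2})=o(\log K)$. Hence $D=K^{o(1)}L$.
\end{Proof}

\end{document}
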